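# A Short Proof of the Oracle Property of the LAD-Lasso

Claude

*Autonomous unpublished manuscript*

The LAD-lasso combines least absolute deviation (LAD) regression with a weighted lasso penalty. Wang, Li, and Jiang proved that it has the oracle property when the tuning parameters of the relevant variables are of smaller order than $n^{-1/2}$ and those of the irrelevant variables are of larger order. This article gives a short, self-contained proof under the same rate conditions. The setting is theirs: the dimension is fixed, the observations are iid, the covariates have a finite and nonsingular second-moment matrix, and the errors are independent of the covariates, with median 0 and positive density there. One deterministic inequality is evaluated at two test points. The first gives asymptotic normality, and the second gives exact sparsity. No uniform approximation, argmin theorem, or preliminary consistency result is needed.

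KEY WORDS: Discretization; LAD-lasso; Oracle property; Subgradient.

## 1. INTRODUCTION

The LAD-lasso of Wang, Li, and Jiang (2007), hereafter WLJ, selects variables without any moment condition on the regression error. Their main theorem says that, under suitable tuning, it sets the irrelevant coefficients exactly to 0 with probability tending to 1, and estimates the others as well as LAD regression on the true model. This is the oracle property of Fan and Li (2001). The main obstacle to proving it is that the LAD score is a step function, which is usually evaluated at a random point near the estimator.

WLJ proceed in three stages. They first obtain root-$n$ consistency from a quadratic expansion based on an identity of Knight (1998). They then obtain sparsity from a uniform linearization of the score due to Koenker and Zhao (1996). Finally, they obtain normality from an argmin lemma of Davis, Knight, and Liu (1992).

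Convexity offers a shorter route. Pollard (1991) and Hjort and Pollard (1993) showed that a separate consistency argument can be avoided by upgrading pointwise convergence of a convex criterion to locally uniform convergence. Limit theorems for convex criteria also underlie the oracle results of Zou (2006) for least squares, and of Zou and Yuan (2008) and Wu and Liu (2009) for quantile losses. These are the closest alternatives to the WLJ proof that we know. However, convergence of the minimizer does not produce exact zeros, so a further argument is required. Zou and Yuan (2008) give a very short one by bounding the score by $\sum_i|x_{ij}|$. This suits their weights, but here it would require the tuning parameters of the irrelevant variables to exceed a positive constant, far above the threshold $n^{-1/2}$. Hejný, Wallin, and Bogdan (2025) obtain exact patterns for a related class of penalties from a stochastic Lipschitz condition and empirical process theory.

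In this article the score is evaluated only at test points drawn from fixed discrete sets, so pointwise convergence is enough. Two classical ideas are borrowed. Locating a solution through the values of a monotone map at other points is the device of Minty (1962). Rounding a random argument to a lattice is Le Cam's discretization (see van der Vaart 1998, sec. 5.7). Monotonicity of the score has also been exploited by Ritov (1987) and Niemiro (1992). The step that we have not seen elsewhere is to place a test point on the *opposite side of zero* from the estimate. Any nonzero estimate is then at distance more than 1 from the test point, so showing that this distance is small proves exact sparsity.

Section 2 states the assumptions, two lemmas, and the theorem. Section 3 closes with a brief discussion. The appendixes contain the complete proofs, which use only dominated convergence, Chebyshev's inequality, the iid central limit theorem, and Slutsky's theorem.

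## 2. SHRINKAGE AND SELECTION THROUGH TEST POINTS

### 2.1 The Model and the Estimator

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be iid, with
$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad \boldsymbol\beta\in\mathbb R^p,$$
where $p$ and $\boldsymbol\beta$ are fixed. For any $p$-vector, the subscript $a$ denotes its first $p_0$ coordinates and the subscript $b$ denotes the rest. We assume that $\boldsymbol\beta_b=\mathbf 0$. If a block is empty, the terms and conditions involving it are omitted.

The LAD-lasso criterion is
$$Q(\boldsymbol\gamma)=\sum_{i=1}^n|y_i-\mathbf x_i'\boldsymbol\gamma|+n\sum_{j=1}^p\lambda_j|\gamma_j|,$$
where the $\lambda_j\ge0$ may depend on $n$ and on the data. Being convex, piecewise linear, and nonnegative, $Q$ attains its minimum. Let $\hat{\boldsymbol\beta}$ be any measurable choice of minimizer, and write
$$\hat{\mathbf u}=\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta),\qquad a_n=\max_{j\le p_0}\lambda_j,\qquad b_n=\min_{j>p_0}\lambda_j .$$
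Throughout, $\|\cdot\|$ is the $\ell_1$ norm, so that $|\mathbf g'\mathbf d|\le\|\mathbf g\|\,\|\mathbf d\|$. The function sgn acts coordinatewise, with $\operatorname{sgn}(0)=0$.

### 2.2 Theoretical Properties

We work under two assumptions.

*Assumption A.* The error $\epsilon_i$ is independent of $\mathbf x_i$. Its distribution function $F$ satisfies $F(0)=1/2$ and has a derivative $f(0)>0$ at 0.

*Assumption B.* The matrix $\boldsymbol\Sigma=\mathrm E(\mathbf x_1\mathbf x_1')$ is finite and positive definite.

The density and covariance conditions of WLJ imply the conditions on $F$ and $\boldsymbol\Sigma$. Two conventions that their proof uses implicitly are made explicit here, because the conclusion can fail without them.

The first is independence. If $p=p_0=1$ and $\epsilon_i=x_i\sim\mathrm N(0,1)$, then $\hat\beta=\beta+1$ whenever $n\lambda_1<\sum_i|x_i|$. The second is that their $\operatorname{cov}(\mathbf x_1)$ stands for $\mathrm E(\mathbf x_1\mathbf x_1')$. The two matrices agree for centered covariates, and otherwise the theorem below shows that the second-moment matrix gives the correct limit.

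Define the rescaled score
$$\mathbf G(\mathbf v)=n^{-1/2}\sum_{i=1}^n\mathbf x_i\{2I(\epsilon_i\le n^{-1/2}\mathbf x_i'\mathbf v)-1\},\qquad \mathbf v\in\mathbb R^p .$$
The first lemma is deterministic. It relates the estimator to the score at a test point.

*Lemma 1 (Test-point inequality).* Let $\mathbf v\in\mathbb R^p$ satisfy $\mathbf v_b=-\eta\operatorname{sgn}(\hat{\mathbf u}_b)$ for some $\eta\ge0$, and put $\mathbf d=\hat{\mathbf u}-\mathbf v$. Then
$$\mathbf G_a(\mathbf v)'\mathbf d_a+\{\sqrt n\,b_n-\|\mathbf G_b(\mathbf v)\|\}\,\|\mathbf d_b\|\le\sqrt n\,a_n\|\mathbf d_a\|. \tag{1}$$

See Appendix A for the proof. The second lemma describes the score at test points that are random but discrete.

*Lemma 2 (Score at discrete points).* Under Assumptions A and B, $\mathbf G(\mathbf 0)\to_d\mathrm N(\mathbf 0,\boldsymbol\Sigma)$. Moreover, let $\Lambda\subset\mathbb R^p$ be a fixed set with finitely many points in each ball. If $\mathbf v_n$ takes values in $\Lambda$ and $\mathbf v_n=O_p(1)$, then
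$$\mathbf G(\mathbf v_n)=\mathbf G(\mathbf 0)+2f(0)\boldsymbol\Sigma\mathbf v_n+o_p(1). \tag{2}$$
In particular, $\mathbf G(\mathbf v_n)=O_p(1)$.

See Appendix B for the proof. The point $\mathbf v_n$ may depend on the data in any way, including through $\hat{\mathbf u}$. Two choices of test point now give the main result.

*Theorem (Oracle property).* Suppose that the model of Section 2.1 satisfies Assumptions A and B, and that $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$ in probability. Then $P(\hat{\boldsymbol\beta}_b=\mathbf 0)\to1$ and
$$\sqrt n(\hat{\boldsymbol\beta}_a-\boldsymbol\beta_a)\to_d\mathrm N\!\left(\mathbf 0,\ \frac{\boldsymbol\Sigma_0^{-1}}{4f^2(0)}\right),\qquad\boldsymbol\Sigma_0=\mathrm E(\mathbf x_{1a}\mathbf x_{1a}').$$

See Appendix C for the proof. The result holds for every choice of global minimizer and requires no moments of the error.

### 2.3 Estimated Tuning Parameters

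Because the $\lambda_j$ may be random, the theorem applies directly to the tuning rule of WLJ. Suppose that Assumptions A and B hold and that $\beta_j\ne0$ for $j\le p_0$. Their rule is $\lambda_j=\log(n)/(n|\tilde\beta_j|)$, where $\tilde{\boldsymbol\beta}$ is the unpenalized LAD estimator. If $\tilde\beta_j=0$, we take $\lambda_j=1+n^{-1}\sum_i|x_{ij}|$, which forces $\hat\beta_j=0$ just as an infinite weight would.

The theorem does not require the entries of $\boldsymbol\beta_a$ to be nonzero. Applying it with an empty $b$-block and no penalty therefore gives $\tilde{\boldsymbol\beta}-\boldsymbol\beta=O_p(n^{-1/2})$. Hence $\sqrt n\lambda_j$ tends in probability to 0 for $j\le p_0$ and to $\infty$ for $j>p_0$, as required.

## 3. CONCLUDING REMARKS

The proof needs one mean, one variance, and one inequality. It does not expand the criterion, control the score over a continuum of points, or invoke a limit theorem for minimizers. Lemma 1 uses only that the loss is convex and that $\mathbf G$ is a subgradient. The argument in Appendix C therefore applies to any convex loss whose score is asymptotically normal at $\mathbf 0$ and satisfies the analog of (2) at each fixed point, with a positive definite slope matrix. Fixed dimension is essential to the counting step in Lemma 2, and we make no claim when $p$ grows with $n$.

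## APPENDIX A: PROOF OF LEMMA 1

Since $Q(\boldsymbol\beta+n^{-1/2}\mathbf u)$ is minimized at $\mathbf u=\hat{\mathbf u}$, this vector minimizes
$$L(\mathbf u)+\sum_{j=1}^p\sqrt n\,\lambda_j|\sqrt n\,\beta_j+u_j|,\qquad L(\mathbf u)=\sum_{i=1}^n|n^{-1/2}\mathbf x_i'\mathbf u-\epsilon_i| .$$
The function $L$ is convex. It has $\mathbf G(\mathbf v)$ as a subgradient at $\mathbf v$, because $2I(s\ge0)-1$ is a subgradient of $|\cdot|$ at $s$. Move from $\hat{\mathbf u}$ to $\hat{\mathbf u}-t\mathbf d$, where $t\in(0,1)$ is small. The three parts of the criterion change as follows.

- The loss changes by at most $t\{L(\mathbf v)-L(\hat{\mathbf u})\}\le-t\,\mathbf G(\mathbf v)'\mathbf d$.
- The penalty on the $a$-block rises by at most $t\sqrt n\,a_n\|\mathbf d_a\|$.
- The penalty on the $b$-block falls by at least $t\sqrt n\,b_n\|\mathbf d_b\|$. Indeed, for $j>p_0$ we have $\beta_j=0$ and $\operatorname{sgn}(d_j)=\operatorname{sgn}(\hat u_j)$, so $|\hat u_j-td_j|=|\hat u_j|-t|d_j|$ for small $t$.

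The total change is nonnegative, so $\mathbf G(\mathbf v)'\mathbf d+\sqrt n\,b_n\|\mathbf d_b\|\le\sqrt n\,a_n\|\mathbf d_a\|$. Since $\mathbf G_b(\mathbf v)'\mathbf d_b\ge-\|\mathbf G_b(\mathbf v)\|\,\|\mathbf d_b\|$, inequality (1) follows. ∎

## APPENDIX B: PROOF OF LEMMA 2

The vectors $\mathbf x_i\{2I(\epsilon_i\le0)-1\}$ are iid with mean $\mathbf 0$ and covariance $\boldsymbol\Sigma$, so the first claim is the central limit theorem.

Fix a nonrandom $\mathbf v$. Then
$$\mathbf G(\mathbf v)-\mathbf G(\mathbf 0)=2n^{-1/2}\sum_{i=1}^n\mathbf x_iJ_i,\qquad J_i=I(\epsilon_i\le n^{-1/2}\mathbf x_i'\mathbf v)-I(\epsilon_i\le0).$$
Given $\mathbf x_1$, the variable $J_1$ has mean $\Delta_n=F(n^{-1/2}\mathbf x_1'\mathbf v)-F(0)$ and second moment $|\Delta_n|$. Because $F$ is bounded and differentiable at 0, there is a constant $K$ with $|F(s)-F(0)|\le K|s|$ for all $s$. Thus $\sqrt n|\Delta_n|\le K|\mathbf x_1'\mathbf v|$ and $|\Delta_n|\le1$, and dominated convergence gives
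$$\mathrm E\{\mathbf G(\mathbf v)-\mathbf G(\mathbf 0)\}=2\mathrm E(\mathbf x_1\sqrt n\,\Delta_n)\to2f(0)\boldsymbol\Sigma\mathbf v,$$
$$\operatorname{var}\{G_j(\mathbf v)-G_j(\mathbf 0)\}\le4\mathrm E(x_{1j}^2|\Delta_n|)\to0 .$$
By Chebyshev's inequality, $\mathbf R(\mathbf v)=\mathbf G(\mathbf v)-\mathbf G(\mathbf 0)-2f(0)\boldsymbol\Sigma\mathbf v\to_p\mathbf 0$.

For the random point $\mathbf v_n$ and any $\kappa,M>0$,
$$P\{\|\mathbf R(\mathbf v_n)\|>\kappa\}\le P(\|\mathbf v_n\|>M)+\sum_{\mathbf v\in\Lambda,\ \|\mathbf v\|\le M}P\{\|\mathbf R(\mathbf v)\|>\kappa\}.$$
The sum has finitely many terms. Letting $n\to\infty$ and then $M\to\infty$ proves (2). ∎

## APPENDIX C: PROOF OF THE THEOREM

*Normality.* Put $\mathbf H=2f(0)\boldsymbol\Sigma_0$ and $\mathbf z=-\mathbf H^{-1}\mathbf G_a(\mathbf 0)$. By Lemma 2, $\mathbf z$ converges in distribution to the normal law in the theorem. It therefore suffices to show that $\mathbf w=\hat{\mathbf u}_a-\mathbf z\to_p\mathbf 0$.

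Fix $\delta>0$. Let $\mathbf k$ be the unique point of $\delta\mathbb Z^{p_0}$ for which $\mathbf g=\mathbf G_a(\mathbf 0)+\mathbf k$ satisfies
$$g_j\in[\delta,2\delta)\ \text{ if } w_j\ge0,\qquad g_j\in[-2\delta,-\delta)\ \text{ if } w_j<0 .$$
The first test point is
$$\mathbf v_a=\mathbf H^{-1}\mathbf k=\mathbf z+\mathbf H^{-1}\mathbf g,\qquad\mathbf v_b=\mathbf 0 .$$
It lies in a fixed lattice and is $O_p(1)$, so Lemma 2 gives $\mathbf G_a(\mathbf v)=\mathbf g+o_p(1)$ and $\mathbf G_b(\mathbf v)=O_p(1)$.

Apply Lemma 1 with $\eta=0$. With probability tending to 1, the expression in braces in (1) is nonnegative and $\sqrt n\,a_n+\|\mathbf G_a(\mathbf v)-\mathbf g\|\le\delta/2$. On this event, (1) gives $\mathbf g'\mathbf d_a\le(\delta/2)\|\mathbf d_a\|$, where $\mathbf d_a=\mathbf w-\mathbf H^{-1}\mathbf g$. Let $C$ be the sum of the absolute values of the entries of $\mathbf H^{-1}$. By the choice of $\mathbf g$,
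$$\delta\|\mathbf w\|\le\mathbf g'\mathbf w=\mathbf g'\mathbf H^{-1}\mathbf g+\mathbf g'\mathbf d_a\le4C\delta^2+\frac\delta2\,(\|\mathbf w\|+2C\delta).$$
Hence $P(\|\mathbf w\|\le10C\delta)\to1$. Since $\delta$ is arbitrary, $\mathbf w\to_p\mathbf 0$. In particular, $\hat{\mathbf u}_a=O_p(1)$.

*Sparsity.* The second test point is
$$\mathbf v_a=\mathbf 0,\qquad\mathbf v_b=-\operatorname{sgn}(\hat{\mathbf u}_b).$$
It lies in the finite set $\{-1,0,1\}^p$, so $\mathbf G(\mathbf v)=O_p(1)$ by Lemma 2. If $\hat{\boldsymbol\beta}_b\ne\mathbf 0$, then $\|\mathbf d_b\|>1$, and Lemma 1 with $\eta=1$ implies
$$\sqrt n\,b_n\le\|\mathbf G_b(\mathbf v)\|+\{\sqrt n\,a_n+\|\mathbf G_a(\mathbf v)\|\}\,\|\hat{\mathbf u}_a\| .$$
The right side is $O_p(1)$, whereas the left side tends to $\infty$ in probability. Therefore $P(\hat{\boldsymbol\beta}_b\ne\mathbf 0)\to0$. ∎
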